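\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rk}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bs}{\overline{\sigma}}
\newcommand{\bB}{\overline{B}}
\newcommand{\bM}{\overline{M}}
\newcommand{\Di}{\Delta_i^n}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Efficient estimation in a two-factor model with irregular volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

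\begin{abstract}
We estimate the time-to-maturity parameter of the two-factor HJM model of F\'eron, Gruet and Hoffmann from high-frequency observations of two forward contracts. The volatilities and the drift are only progressively measurable, with paths in $L^q$ and $L^r$ respectively, and the long-term volatility is pathwise bounded away from zero. We show that the semiparametric information bound can be attained on this class if and only if $q\geq4$ and $1/q+1/r\leq1$. Inside this region an explicit estimator attains it. Outside, no estimator converges at the parametric rate, and we find the exact exponent of the best rate. When $q>4$ and both volatilities are pathwise bounded away from zero, we also prove that the bound is valid for arbitrary random volatility, by constructing a least favourable LAMN family through every such model.
\end{abstract}

\maketitle

\section{Introduction}

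\subsection{Motivation and setting}

We ask how much has to be assumed about the nuisance processes of a two-factor forward price model in order to estimate its scalar parameter efficiently. Models of this kind describe electricity forward contracts, see Kiesel \emph{et al.}~\cite{KSB}. The parameter governs the growth of volatility as maturity approaches.

Let $B,\bB$ be independent Brownian motions on a filtered space $(\Omega,\cF,(\cF_t),\P)$, and let
\begin{equation}\label{model}
X_t^j=X_0^j+\int_0^t b_s^j\,ds+\int_0^te^{-\vartheta(T_j-s)}\sigma_s\,dB_s+\int_0^t\bs_s\,d\bB_s,\qquad j=1,2.
\end{equation}
Here $\vartheta>0$ is unknown, the dates $T\leq T_1<T_2$ are known, and $b=(b^1,b^2)$, $\sigma\geq0$, $\bs\geq0$ are unknown progressively measurable processes. We call the collection $\fM$ of these objects a \emph{model}. The data are the values of $X$ at the times $t_i=i\Delta_n$, $0\leq i\leq n$, where $\Delta_n=T/n\to0$.

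F\'eron \emph{et al.}~\cite{FGH} computed, for deterministic volatilities, the semiparametric variance bound
\begin{equation}\label{Vopt}
V=V^{\mathrm{opt}}_\vartheta(\sigma,\bs)=\frac{(e^{\vartheta T_2}-e^{\vartheta T_1})^2}{(T_2-T_1)^2}\Big(\int_0^T\frac{e^{2\vartheta t}\sigma_t^2}{\bs_t^2}\,dt\Big)^{-1}.
\end{equation}
Their main result \cite[Theorem 3]{FGH} provides an estimator with rate $\Delta_n^{1/2}$ and conditional variance $V$. It requires a regular drift, and volatilities that lie between known constants and are H\"older continuous of order $\alpha>1/2$. The case $\alpha\leq1/2$ and a lower bound for random volatility are left open there.

A linear change of variables turns \eqref{model} into a continuous-time regression with constant slope. The closest work on that problem is by Li \emph{et al.}~\cite{LTT}. They attain the efficiency bound in an It\^o semimartingale setting, and they derive the bound under a Markov assumption. For integrated volatility functionals, Jacod and Rosenbaum~\cite{JR} treat semimartingale volatility, and Li and Liu~\cite{LL} also allow long memory. Lower bounds for such functionals are given by Cl\'ement \emph{et al.}~\cite{CDG} and Renault \emph{et al.}~\cite{RSW}. All these results use some regularity or structure of the volatility. The unweighted realised covariation of a continuous local martingale is an exception: by Jacod and Protter~\cite{JP}, it obeys a central limit theorem as soon as the volatility has paths in $L^4$. It does not attain \eqref{Vopt}, however, unless $\bs$ is constant where $\sigma>0$. This leaves three questions.
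\begin{enumerate}
\item Can $V$ be attained without any regularity in time? Empirical work points to H\"older exponents well below $1/2$, see \cite{GJR}.
\item Is $V$ a lower bound when the volatility depends on the past in an arbitrary way? In that case the observations need not have a density.
\item Where does efficient estimation stop being possible, whatever the estimator?
\end{enumerate}

\subsection{Main results and organisation of the paper}

We classify models by the integrability of their paths: $\sigma,\bs\in L^q$ and $b\in L^r$.

In Section~\ref{sec:upper} we build a weighted least squares estimator $\widetilde\vartheta_n$. Theorem~\ref{thm:upper} shows that
\[
\Delta_n^{-1/2}(\widetilde\vartheta_n-\vartheta)\to\cN(0,V)\quad\text{stably in law whenever}\quad q\geq4\ \text{ and }\ \frac1q+\frac1r\leq1 .
\]
Neither continuity nor known bounds are needed, and jumps may be added when $q>4$.

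In Section~\ref{sec:lamn} we turn to the second question. Theorem~\ref{thm:lamn} gives the local asymptotic mixed normality (LAMN) property, a convolution theorem and an exact local minimax risk. It applies to every model with $q>4$ in the above region whose volatilities are pathwise bounded away from zero. The proof moves a small Gaussian part of each increment to an earlier time in its sampling interval. This creates a smooth density which can be perturbed.

In Section~\ref{sec:sharp} we show that the region cannot be enlarged. By Theorem~\ref{thm:sharp}, for any other pair $(q,r)$ every estimator misses the rate $\Delta_n^{1/2}$ on some fixed model. The theorem also gives the exponent of the best rate.

The proofs are in Section~\ref{sec:proofs}, except for one construction which is given in the Appendix.

\section{Construction of the estimator and convergence results}

\subsection{Efficient estimation of $\vartheta$}\label{sec:upper}

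\subsubsection*{Reduction to a regression}
Set
\[
\beta=\beta(\vartheta)=\frac1{e^{\vartheta(T_2-T_1)}-1},\qquad Y=X^1-X^2,\qquad Z=X^2-\beta Y .
\]
The map $\vartheta\mapsto\beta(\vartheta)$ is a diffeomorphism of $(0,\infty)$, and \eqref{model} is equivalent to
\begin{equation}\label{reg}
X^2=\beta Y+Z,\qquad dY_t=\mu_t\,dt+a_t\,dB_t,\qquad dZ_t=\overline\mu_t\,dt+\bs_t\,d\bB_t,
\end{equation}
with $a_t=(e^{-\vartheta T_1}-e^{-\vartheta T_2})e^{\vartheta t}\sigma_t$, $\mu=b^1-b^2$ and $\overline\mu=b^2-\beta\mu$. Since $\beta'=-(T_2-T_1)\beta(1+\beta)$, we have
\begin{equation}\label{info}
V^{-1}=\beta'(\vartheta)^2I,\qquad I=\int_0^T\frac{a_t^2}{\bs_t^2}\,dt .
\end{equation}

Write $\|\cdot\|_p$ for the norm of $L^p[0,T]$. Let $q\in(2,\infty)$ and $r\in[1,\infty)$.

\begin{assumption}\label{ass}
Almost surely, $\|\sigma\|_q+\|\bs\|_q+\|b\|_r<\infty$, $\essinf_t\bs_t>0$ and $\|\sigma\|_2>0$.
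\end{assumption}

We denote by $\cM(q,r)$ the class of models that satisfy Assumption~\ref{ass}.

\subsubsection*{Construction of an estimator}
Let $q\geq4$. Write $\Di X=X_{t_i}-X_{t_{i-1}}$ and put
\[
\varpi_n=\Delta_n^{(q-3)/(2q-4)},\qquad \hD_iX=\Di X\,\ind_{\{|\Di X|\leq\varpi_n\}},\qquad \hD_iY=\hD_iX^1-\hD_iX^2 .
\]
Choose integers $k_n$ such that $h_n=k_n\Delta_n\to0$ and $h_n\Delta_n^{-1/2}\to\infty$, for instance $k_n=\lceil n^{2/3}\rceil$. Let $w_i=0$ for $i\leq k_n$. For $i>k_n$, let
\[
\frac1{w_i}=\frac1{h_n}\min_{\lambda\in\R}\Big\{\sum_{j=i-k_n}^{i-1}(\hD_jX^2-\lambda\hD_jY)^2+\Delta_n^{1/2}(1+\lambda^2)\Big\}.
\]
Finally, define
\[
\widehat I_n=\sum_iw_i(\hD_iY)^2,\quad
\widetilde\beta_n=\frac1{\widehat I_n}\sum_iw_i\,\hD_iY\,\hD_iX^2,\quad
\widetilde\vartheta_n=\frac{\log(1+1/\widetilde\beta_n)}{T_2-T_1},\quad
\widehat V_n=\frac1{\beta'(\widetilde\vartheta_n)^2\widehat I_n},
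\]
with $\widetilde\vartheta_n=\widehat V_n=1$ if $\widehat I_n=0$ or $\widetilde\beta_n\leq0$. The ingredients are classical: see Robinson~\cite{Rob} and Hansen~\cite{Han} for estimated weights, and Mancini~\cite{Man} for truncation.

\subsubsection*{Convergence result}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold with $q\geq4$ and $1/q+1/r\leq1$.
\begin{enumerate}
\item We have $\widehat V_n\to V$ in probability, and $\Delta_n^{-1/2}(\widetilde\vartheta_n-\vartheta)$ converges stably in law to $V^{1/2}\mathsf N$, where $\mathsf N$ is standard normal and independent of $\cF$.
\item Let $q>4$. The same conclusions hold if the estimators are computed from $X+J$, where $J$ is an adapted c\`adl\`ag process, equal to the sum of its jumps, such that $\sum_{t\leq T}|J_t-J_{t-}|^{(q-4)/(q-3)}<\infty$ almost surely.
\end{enumerate}
\end{thm}

\begin{rk}
If the coefficients have bounded paths, every $q\geq4$ may be used. The theorem therefore covers all the models of \cite[Theorem 3]{FGH}, as well as semimartingale, long-memory and rough volatility with arbitrary leverage. By taking $q$ large, one may add jumps of any given activity index smaller than $1$.
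\end{rk}

\subsection{Lower bounds for random volatility}\label{sec:lamn}

Let $r=q/(q-1)$. Consider models $\fM_n\in\cM(q,r)$ with parameters $\vartheta_n$, each on its own filtered space. We write $\fM_n\to\fM$ if
\begin{itemize}
\item $\vartheta_n\to\vartheta$;
\item the coefficients $(b,\sigma,\bs)$ of $\fM_n$ converge in law in $L^r\times L^q\times L^q$ to those of $\fM$;
\item the variables $\|1/\bs\|_\infty$ are tight under $\fM_n$.
\end{itemize}
Let $V_n$ be the variable \eqref{Vopt} in $\fM_n$. The local minimax risk at $\fM$ of a sequence of estimators is
\[
\mathcal R(\widehat\vartheta)=\sup_{K>0}\ \sup_{\fM_n\to\fM}\ \limsup_n\ \E_{\fM_n}\Big[K\wedge\frac{(\widehat\vartheta_n-\vartheta_n)^2}{\Delta_nV_n^2}\Big].
\]

\begin{thm}\label{thm:lamn}
Let $\fM\in\cM(q,r)$ with $q>4$ and $r=q/(q-1)$, and assume that $\essinf_t\sigma_t>0$ almost surely. Let $P^n$ be the law of the data.
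\begin{enumerate}
\item For every $u\in\R$ there are models $\fM_{n,u}\to\fM$, with parameter $\vartheta+u\Delta_n^{1/2}$ for large $n$ and with $\fM_{n,0}=\fM$, whose data laws $P^n_u$ satisfy
\begin{equation}\label{lamn}
\log\frac{dP_u^n}{dP^n}=\frac{u\,\Delta_n^{-1/2}(\widetilde\vartheta_n-\vartheta)}{\widehat V_n}-\frac{u^2}{2\widehat V_n}+o_{P^n}(1).
\end{equation}
\item Suppose that, under $P_u^n$, the pair $(\Delta_n^{-1/2}(\widehat\vartheta_n-\vartheta)-u,\widehat V_n)$ converges in law to a limit $(\xi,V)$ whose law does not depend on $u$. Then the law of $\xi$ given $V$ is the convolution of $\cN(0,V)$ with a probability measure. The estimator $\widetilde\vartheta_n$ satisfies this hypothesis with $\xi=V^{1/2}\mathsf N$.
\item Every sequence of estimators satisfies $\mathcal R(\widehat\vartheta)\geq\E[V^{-1}]=\mathcal R(\widetilde\vartheta)$, the value $+\infty$ being allowed.
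\end{enumerate}
\end{thm}

\begin{rk}
The bounds are relative to the class $\cM(q,r)$: the models $\fM_{n,u}$ may have discontinuous coefficients and unbounded drift even when $\fM$ does not. We do not prove Theorem~\ref{thm:lamn} at the endpoint $q=4$, for degenerate $\sigma$, or in the presence of jumps.
\end{rk}

\subsection{Optimal rates outside the efficiency region}\label{sec:sharp}

Set
\[
s(q,r)=\min\Big\{1-\frac2q,\ \frac{r_q(q-2)}{2(q-r_q)}\Big\},\qquad r_q=\min\Big\{r,\frac q{q-1}\Big\}.
\]
Then $s(q,r)\leq1/2$, with equality if and only if $q\geq4$ and $1/q+1/r\leq1$.

\begin{thm}\label{thm:sharp}
Let $q>2$ and $r\geq1$ be such that $s(q,r)<1/2$.
\begin{enumerate}
\item There is an estimator such that $\widehat\vartheta_n-\vartheta=O_\P(\Delta_n^{s(q,r)})$ in every model of $\cM(q,r)$.
\item For every $s>s(q,r)$ and every sequence of estimators $\widehat\vartheta_n$, there is a model in $\cM(q,r)$, not depending on $n$, such that
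\[
\limsup_n\P\big(|\widehat\vartheta_n-\vartheta|\geq\Delta_n^s\big)\geq\tfrac13 .
\]
In this model $\sigma$ and $\bs$ are bounded below by positive constants and $V$ is deterministic. If $s>1-2/q$, one can also take $b=0$.
\end{enumerate}
\end{thm}

\begin{rk}
The proof of (2) starts from two models whose increments have almost the same law, as does the lower bound of Jacod and Rei\ss~\cite{JRe} for processes with jumps. Here the paths are continuous, and a small covariance is carried to larger and larger scales by rare bursts of volatility. This mechanism is akin to the staircase laminates of Conti \emph{et al.}~\cite{CFM}.
\end{rk}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries: localisation and approximation}

A sequence $(c_i)$ is called predictable if $c_i$ is $\cF_{t_{i-1}}$-measurable. Let $U$ and $U'$ be stochastic integrals of processes $f$ and $g$, each with respect to $B$ or $\bB$. For $p\geq2$ and predictable $|c_i|\leq1$,
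\begin{align}
\Big(\sum_i|\Di U|^p\Big)^{1/p}&=O_\P\big(\Delta_n^{1/2-1/p}\|f\|_p\big),\label{E1}\\
\max_m\Big|\sum_{i\leq m}c_i\big(\Di U\,\Di U'-\Di\langle U,U'\rangle\big)\Big|&=O_\P\big(\Delta_n^{1/2}\|f\|_4\|g\|_4\big).\label{E2}
\end{align}
Precisely, \eqref{E2} means the following, and similarly for \eqref{E1}. For all $x,x',\lambda>0$, the probability that $\|f\|_4\leq x$, $\|g\|_4\leq x'$ and the left side exceeds $\lambda\Delta_n^{1/2}xx'$ is at most $C/\lambda$, where $C$ does not depend on the model.

To prove this, stop each integrand when its running norm reaches the given level. The Burkholder--Davis--Gundy and Jensen inequalities then give $\E\sum_i|\Di U|^p\lesssim\Delta_n^{p/2-1}x^p$, which yields \eqref{E1}. The case $p=4$, together with the Cauchy--Schwarz and Doob inequalities, yields \eqref{E2}.

We use two standard consequences of Lenglart's inequality. First, if $\xi_i$ are conditionally centred, then
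\begin{equation}\label{leng}
\P\Big(\max_m\Big|\sum_{i\leq m}\xi_i\Big|>x\Big)\leq\frac y{x^2}+\P\Big(\sum_i\E[\xi_i^2\mid\text{past}]>y\Big).
\end{equation}
Second, for adapted arrays $d_i\geq0$,
\begin{equation}\label{comp}
\sum_id_i\to0\ \text{in probability}\iff\sum_i\E[1\wedge d_i\mid\text{past}]\to0\ \text{in probability}.
\end{equation}

Let $\Pi_Nf$ be the right-continuous step function which, on each cell of the grid of mesh $T/N$, equals the mean of $f$ over the preceding cell, and which vanishes on the first cell. Let $f^N$ be $\Pi_Nf$ with each coordinate clipped to $[-N,N]$. The operators $\Pi_N$ are contractions of $L^p$, $1\leq p<\infty$, and they converge strongly to the identity. Hence $\Pi_Nf\to f$ and $f^N\to f$ uniformly on compact subsets of $L^p$. We write $\pi_if$ for the value of $\Pi_nf$ on $[t_{i-1},t_i)$. It is predictable when $f$ is progressively measurable.

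\subsection{Proof of Theorem~\ref{thm:upper}}

We may take $r=q/(q-1)$. Define
\[
\zeta_i=\Delta_n^{-1}\Di B\,\Di\bB,\qquad\gamma_i=\pi_i(a/\bs),\qquad S_n=\Delta_n^{1/2}\sum_i\gamma_i\zeta_i .
\]
We prove an expansion along sequences of models, since Theorem~\ref{thm:lamn} needs it in this form.

\begin{prop}\label{prop}
Let $q\geq4$ and $\fM_n\to\fM\in\cM(q,r)$. With all quantities computed in $\fM_n$,
\[
\widehat V_n/V_n\to1\qquad\text{and}\qquad V_n^{-1}\Delta_n^{-1/2}(\widetilde\vartheta_n-\vartheta_n)-\beta'(\vartheta)S_n\to0
\]
in probability. If $\fM_n=\fM$, this also holds in the setting of Theorem~\ref{thm:upper}~(2).
\end{prop}

\begin{proof}
We omit the index $n$ on the coefficients and on $\beta$. The laws of the coefficients are tight, so the approximations above hold in probability, uniformly in $n$. Also, $a/\bs$ converges in law in $L^2$. In particular $I$ and $1/I$ are tight. Let $M=\int a\,dB$, $\bM=\int\bs\,d\bB$ and $A=\int b\,dt$. The martingale part $X^c$ of $X$ is a linear function of $(M,\bM)$, with coefficients bounded in $n$.

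\medskip\noindent{\bf Step 1.} Let $\phi$ be a quadratic form with coefficients bounded in $n$, and let $(c_i)$ be predictable with $\max_i|c_i|$ tight. We claim that
\begin{equation}\label{trunc}
\max_m\Big|\sum_{i\leq m}c_i\big(\phi(\hD_iX)-\phi(\Di X^c)\big)\Big|=o_\P(\Delta_n^{1/2}).
\end{equation}
By clipping and scaling we may assume $|c_i|\leq1$. For $x,e\in\R^2$,
\begin{equation}\label{elem}
\big|\phi(x+e)\ind_{\{|x+e|\leq\varpi_n\}}-\phi(x)\big|\lesssim|x|^2\ind_{\{|x|>\varpi_n/2\}}+(|x|\wedge\varpi_n)(|e|\wedge\varpi_n)+(|e|\wedge\varpi_n)^2 .
\end{equation}
This is clear if $|x|>\varpi_n/2$. Otherwise $|e|\leq3\varpi_n/2$ when the indicator on the left is $1$, and $|e|\geq\varpi_n/2$ when it is $0$, and the bound follows in both cases.

Let $A^N=\int b^Ndt$. We apply \eqref{elem} with $x_i=\Di(X^c+A^N)$ and $e_i=e_i'+\Di J$, where $e_i'=\Di(A-A^N)$, and $J=0$ if there are no jumps. With $\varrho=(q-4)/(q-3)$, the threshold satisfies
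\[
\varpi_n^{2-q}\Delta_n^{q/2-1}=\varpi_n^{2-r}\Delta_n^{r-1}=\varpi_n^{2-\varrho}=\Delta_n^{1/2}.
\]
Write $x_i=x_i'+x_i''$, where $x_i'$ is the increment of the process with the bounded coefficients $b^N,a^N,\bs^N$. For fixed $N$, $\max_i|x_i'|\leq\varpi_n/4$ with probability tending to $1$, by \eqref{E1} with large $p$. On this event,
\[
\sum_i|x_i|^2\ind_{\{|x_i|>\varpi_n/2\}}\lesssim\varpi_n^{2-q}\sum_i|x_i''|^q=\Delta_n^{1/2}\,O_\P\big(\|a-a^N\|_q^q+\|\bs-\bs^N\|_q^q\big).
\]
Next, $\sum_i|e_i'|^r\leq\Delta_n^{r-1}\|b-b^N\|_r^r$. By H\"older's inequality and \eqref{E1},
\[
\sum_i|x_i||e_i'|\leq\Delta_n^{1/2}\big(O_\P(1)+O(N\Delta_n^{1/2})\big)\|b-b^N\|_r,\qquad
\sum_i(|e_i'|\wedge\varpi_n)^2\leq\Delta_n^{1/2}\|b-b^N\|_r^r .
\]
When there are jumps we have $0<\varrho<1$, and they contribute at most a constant times
\[
\varpi_n\sum_i(|\Di J|\wedge\varpi_n)\leq\Delta_n^{1/2}\sum_{t\leq T}(|J_t-J_{t-}|\wedge\varpi_n)^\varrho=o(\Delta_n^{1/2}),
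\]
by dominated convergence.

It remains to compare $\phi(x_i)$ with $\phi(\Di X^c)$. Except for at most $N$ indices, $\Di A^N=\Delta_nb^N_{t_{i-1}}$ is predictable. By \eqref{leng}, the weighted partial sums of the cross terms are therefore $O_\P(\Delta_n)$ for fixed $N$. Also $\sum_i|\Di A^N|^2=O(\Delta_n)$. Letting $n\to\infty$ and then $N\to\infty$ proves \eqref{trunc}.

\medskip\noindent{\bf Step 2.} Put $\hD_jZ=\hD_jX^2-\beta\hD_jY$. Let $Q_i$ and $Q_i'$ be the sums of $(\hD_jZ)^2$ and of $\hD_jY\hD_jZ$ over $i-k_n\leq j<i$. Taking $\lambda=\beta$ for the upper bound, and dropping the term in $(\hD_jY)^2$ for the lower bound, we get
\[
Q_i-2\beta|Q_i'|-\Delta_n^{-1/2}(Q_i')^2\leq\frac{h_n}{w_i}\leq Q_i+\Delta_n^{1/2}(1+\beta^2).
\]
By \eqref{trunc} and \eqref{E2} with $c_i=1$, it follows that
\[
\max_{i>k_n}\Big|\frac1{w_i}-\frac1{h_n}\int_{t_{i-1}-h_n}^{t_{i-1}}\bs_t^2\,dt\Big|=O_\P(\Delta_n^{1/2}/h_n)\to0 .
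\]
Hence $\max_iw_i$ is tight. The window averages define contractions of $L^1$ that converge strongly to the identity. So the step function $w$, equal to $w_i$ on $[t_{i-1},t_i)$, satisfies $\|w-\bs^{-2}\|_p\to0$ in probability for all $p<\infty$.

\medskip\noindent{\bf Step 3.} The weights are predictable, so \eqref{trunc} and \eqref{E2} apply to them. First,
\[
\widehat I_n=\int_0^Tw_ta_t^2\,dt+o_\P(1)=I+o_\P(1).
\]
Second,
\[
\Delta_n^{-1/2}\widehat I_n(\widetilde\beta_n-\beta)=\Delta_n^{-1/2}\sum_iw_i\,\Di M\,\Di\bM+o_\P(1)=\Delta_n^{1/2}\sum_iw_i(\pi_ia)(\pi_i\bs)\zeta_i+o_\P(1).
\]
The last equality follows from \eqref{E2} and bilinearity, since $\|a-\Pi_na\|_4+\|\bs-\Pi_n\bs\|_4\to0$. Now
\[
w\,\Pi_na\,\Pi_n\bs-a/\bs=w(\Pi_na\,\Pi_n\bs-a\bs)+(w-\bs^{-2})a\bs
\]
tends to $0$ in $L^2$, in probability. For the second term we use Step 2 and the tightness of $a\bs$ in $L^2$. By \eqref{leng}, $\Delta_n^{-1/2}\widehat I_n(\widetilde\beta_n-\beta)=S_n+o_\P(1)$, and $S_n$ is tight. The delta method and \eqref{info} complete the proof.
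\end{proof}

Now fix the model. The $\zeta_i$ are independent and identically distributed, centred, of variance $1$, and uncorrelated with the Brownian increments. By Donsker's theorem, $\Delta_n^{1/2}\sum_{t_i\leq t}\zeta_i$ converges, jointly with $(B,\bB)$, to an independent Brownian motion $W^\circ$. These sums are functions of $(B,\bB)$, so the convergence is stable. Thus, for fixed $N$,
\[
\Delta_n^{1/2}\sum_i\Pi_N(a/\bs)_{t_{i-1}}\zeta_i\to\int_0^T\Pi_N(a/\bs)\,dW^\circ\quad\text{stably}.
\]
Letting $N\to\infty$ with the help of \eqref{leng}, we obtain
\begin{equation}\label{stable}
S_n\to I^{1/2}\mathsf N\quad\text{stably in law}.
\end{equation}
Together with Proposition~\ref{prop}, this proves Theorem~\ref{thm:upper}.

\subsection{Proof of Theorem~\ref{thm:lamn}}

\noindent{\bf Step 1.} We first split off a Brownian component. Fix $\delta\in(0,1/2]$. In \eqref{reg}, replace $a$ and $\bs$ by $a\vee\sqrt{2\delta}$ and $\bs\vee\sqrt{2\delta}$. This changes nothing on an event $\Omega_\delta$, and $\P(\Omega_\delta)\to1$ as $\delta\to0$. From now on $a$, $\bs$ and $\Xi=(Y,Z)$ refer to the modified model, while $S_n$ and $I$ keep their original meaning.

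Extend the space by two more independent Brownian motions $B',\bB'$. Define the planar Brownian motion $W$ by
\[
dW^1=\frac{\sqrt\delta}{a}\,dB+\Big(1-\frac\delta{a^2}\Big)^{1/2}dB',\qquad
dW^2=\frac{\sqrt\delta}{\bs}\,d\bB+\Big(1-\frac\delta{\bs^2}\Big)^{1/2}d\bB',
\]
and put $R=\Xi-\sqrt\delta\,W$. The martingale part $R^c$ of $R$ is orthogonal to $W$, and its covariance rate is $\mathrm{diag}(a^2-\delta,\bs^2-\delta)$.

The process $R^c$ remains a local martingale in the filtration $\cF_t\vee\sigma(W)$. Indeed, let $\eta$ be bounded and $\sigma(W)$-measurable. Then $\E[\eta\mid\cF_t]$ is a constant plus a stochastic integral with respect to $W$, so it is orthogonal to $R^c$. If $R^c$ is stopped so as to be bounded, this gives $\E[(R^c_t-R^c_s)\eta\ind_E]=0$ for $s<t$ and $E\in\cF_s$.

Let $t_i'=t_i-\delta\Delta_n$. We introduce three random variables with values in Polish spaces, the coefficients being viewed as elements of $L^1$.
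\begin{itemize}
\item $H_i$ is the restriction to $[0,t_i]$ of all the processes introduced so far, original and modified.
\item $F_i$ consists of the path $\Xi-\Xi_{t_{i-1}}$ and its coefficients on $[t_{i-1},t_i']$, and of the path $W-W_{t_i'}$ on $[t_i',t_i]$.
\item $G_i$ consists of the path $R-R_{t_i'}$ and its coefficients on $[t_i',t_i]$.
\end{itemize}
Martingale problems pass to regular conditional laws. So the following hold, in the filtration generated by the path in question and its coefficients.
\begin{itemize}
\item[(F)] Given $H_{i-1}$, the first path in $F_i$ is an It\^o process with the recorded coefficients, and the second is an independent Brownian path.
\item[(G)] Given $(H_{i-1},F_i)$, the path in $G_i$ is an It\^o process with the recorded coefficients.
\end{itemize}

\medskip\noindent{\bf Step 2.} We define and expand a likelihood ratio. Let $\nu_i=(\delta/\Delta_n)^{1/2}(W_{t_i}-W_{t_i'})$, which has law $\cN(0,\delta^2\Id)$, and let
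\[
x_i=(y_i,z_i)=\Delta_n^{-1/2}(\Xi_{t_i'}-\Xi_{t_{i-1}})+\nu_i .
\]
This is a function of $F_i$. Its conditional law given $H_{i-1}$ is a Gaussian convolution, so it has a smooth positive density $f_i$. Let $\chi(y)$ be $y$ clipped to $[-1/\delta,1/\delta]$. For $|\epsilon|\leq C\Delta_n^{1/2}$, put $L=\prod_iL_i$, where
\[
L_i=\frac{f_i(y_i,z_i-\epsilon\chi(y_i))}{f_i(y_i,z_i)}
=\E\Big[\exp\Big(\frac{\epsilon\chi(y_i)\overline\nu_i}{\delta^2}-\frac{\epsilon^2\chi(y_i)^2}{2\delta^2}\Big)\,\Big|\,H_{i-1},x_i\Big]
\]
and $\overline\nu_i$ is the second coordinate of $\nu_i$. Put also
\[
g_i=-\chi(y_i)\frac{\partial_zf_i}{f_i}(x_i)=\delta^{-2}\E[\chi(y_i)\overline\nu_i\mid H_{i-1},x_i].
\]
The variables $L_i-1$ and $g_i$ are centred given $H_{i-1}$. By Jensen's inequality, $g_i$ and $\epsilon^{-2}(L_i-1-\epsilon g_i)$ are bounded in $L^4(\P)$, for fixed $\delta$ and $C$. Expanding the logarithm gives, uniformly in $\epsilon$,
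\begin{equation}\label{logL}
\log L=\epsilon\sum_ig_i-\frac{\epsilon^2}2\sum_i\E[g_i^2\mid H_{i-1}]+o_\P(1).
\end{equation}

We compare $g_i$ with its Gaussian counterpart. Let $\alpha_i=\pi_ia$ and $\overline\alpha_i=\pi_i\bs$ for $i\geq2$, and $\alpha_1=\overline\alpha_1=1$. Define
\[
x_i^0=(y_i^0,z_i^0)=\Delta_n^{-1/2}\big(\alpha_i(B_{t_i'}-B_{t_{i-1}}),\ \overline\alpha_i(\bB_{t_i'}-\bB_{t_{i-1}})\big)+\nu_i .
\]
Let $f_i^0$ and $g_i^0$ be built from $x_i^0$ as above, so that $g_i^0=\chi(y_i^0)z_i^0/((1-\delta)\overline\alpha_i^2+\delta^2)$.

Choose $i$ uniformly in $\{1,\dots,n\}$, independently of everything else. By \eqref{E1} with $p=2$ and the integrability of the drift, $x_i-x_i^0\to0$ in probability. Moreover,
\[
\sup_x\big(|f_i-f_i^0|+|\partial_zf_i-\partial_zf_i^0|\big)\leq C_\delta\,\E[1\wedge|x_i-x_i^0|\mid H_{i-1}].
\]
The functions $f_i^0$ and $\partial_zf_i^0$ are $C_\delta$-Lipschitz, and $1/f_i^0(x_i^0)$ is tight. Hence $g_i-g_i^0\to0$ in probability. Both variables are bounded in $L^4(\P)$, so
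\begin{equation}\label{gg0}
\Delta_n\sum_i\E(g_i-g_i^0)^2\to0 .
\end{equation}
Next, $\alpha_i^2\wedge\overline\alpha_i^2\geq2\delta$ and $|y-\chi(y)|\leq\delta y^2$. Taking Gaussian moments therefore gives, with an absolute constant $C_0$,
\begin{equation}\label{g0}
\E\Big[\Big(g_i^0-\frac{\alpha_i}{\overline\alpha_i}\zeta_i\Big)^2\,\Big|\,H_{i-1}\Big]\leq C_0\,\delta\,\frac{\alpha_i^2}{\overline\alpha_i^2}(1+\alpha_i^2).
\end{equation}
On $\Omega_\delta$, the sum $\Delta_n\sum_i(\alpha_i/\overline\alpha_i)^2(1+\alpha_i^2)$ is bounded by a finite variable that depends neither on $n$ nor on $\delta$. On the same event $\Delta_n\sum_i(\alpha_i/\overline\alpha_i-\gamma_i)^2\to0$.

By \eqref{gg0} and \eqref{g0}, the sum $\Delta_n\sum_i\E[(g_i-\gamma_i\zeta_i)^2\mid H_{i-1}]$ thus tends to $0$ in probability, as $n\to\infty$ and then $\delta\to0$. Insert this in \eqref{logL}, using \eqref{leng} for the linear term and Minkowski's inequality for the quadratic term. A diagonal argument then gives a sequence $\delta=\delta_n\to0$ such that
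\begin{equation}\label{LAMN0}
\log L=\epsilon\Delta_n^{-1/2}S_n-\tfrac12\epsilon^2\Delta_n^{-1}I+o_\P(1)\qquad\text{whenever }\epsilon=O(\Delta_n^{1/2}).
\end{equation}

We keep this sequence, fix $u\neq0$ and take $\epsilon=\beta(\vartheta+u\Delta_n^{1/2})-\beta(\vartheta)$. By \eqref{stable}, $L$ converges stably to a variable whose conditional mean given $\cF$ is $1$. Since $\E L=1$, the variables $L$ are uniformly integrable. So the measures $\Q_n=L\cdot\P$ are contiguous to $\P$, and
\begin{equation}\label{Qn}
\E_{\Q_n}\eta\to\E\eta\quad\text{for every bounded $\cF$-measurable }\eta .
\end{equation}

\medskip\noindent{\bf Step 3.} We build a model with slope $\beta+\epsilon$ whose data are distributed as those of the modified model under $\Q_n$. Draw $H_0$ from its law under $\P$. Then, for $i=1,\dots,n$:
\begin{itemize}
\item draw $F_i^*$ from the $\P$-law of $F_i$ given $H_{i-1}$, and let $(y_i^*,z_i^*)$ be the associated value of $x_i$;
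\item draw $H_i$ from its $\P$-law given $H_{i-1}$ and $x_i=(y_i^*,z_i^*+\epsilon\chi(y_i^*))$.
\end{itemize}
The conditional density of $x_i$ is now $f_i(y,z-\epsilon\chi(y))$. Hence $(H_i)$ has the same law as under $\Q_n$. Recall that $H_i$ determines $F_i$ and $G_i$.

Let $t_i''=t_i'+\delta^2\Delta_n$. We define a continuous process $(Y',Z')$ through its increments, in three phases.
\begin{enumerate}
\item On $[t_{i-1},t_i']$, follow the first path of $F_i^*$.
\item On $[t_i',t_i'']$, follow $\sqrt\delta$ times the Brownian path of $F_i^*$, linearly compressed in time. The covariance rate is $\Id$.
\item On $[t_i'',t_i]$, follow the path of $G_i$, linearly compressed in time by the factor $1-\delta$. The variance rates lie between one half and twice the corresponding values of $a^2$ and $\bs^2$.
\end{enumerate}
The filtration reveals these paths and their coefficients as they are run. In addition it reveals $F_i$ at time $t_i''$ and $H_i$ at time $t_i$. Given everything revealed by time $t_i''$, the law of $G_i$ is its $\P$-law given $(H_{i-1},F_i)$, because $x_i$ is a function of $F_i$. By (F) and (G), $(Y',Z')$ is an It\^o process with positive diagonal covariance rate. By L\'evy's theorem it has the form \eqref{reg}, with coefficients that we denote by $\mu',\overline\mu',a',\bs'$. By construction,
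\[
\Di Y'=\Di Y,\qquad\Di Z'=\Di Z-\epsilon\Delta_n^{1/2}\chi(y_i).
\]

We correct the remaining discrepancy with a drift. Let $E=\bigcup_i[t_i'',t_i)$. Put $\dot D=0$ outside $E$, and
\[
\dot D_t=\epsilon\,\frac{\Delta_n^{1/2}(y_i-\chi(y_i))}{t_i-t_i''}+\epsilon U_t,\qquad U_t=\int_{t_i''}^t\frac{dY_s'}{t_i-s},\qquad t\in[t_i'',t_i).
\]
The estimates of Step 4 show that $U$ is almost surely integrable. Since $d((t_i-t)U_t)=dY_t'-U_t\,dt$, the product $(t_i-t)U_t$ has a limit at $t_i$, and integrability forces this limit to be $0$. Hence $\int_{t_i''}^{t_i}U_t\,dt=Y'_{t_i}-Y'_{t_i''}$. So $D=\int\dot D\,dt$ satisfies $\Di D=\epsilon(\Di Y-\Delta_n^{1/2}\chi(y_i))$, and
\[
(\beta+\epsilon)\Di Y'+\Di(Z'-D)=\beta\Di Y+\Di Z .
\]
Let $\fM_{n,u}$ be the model \eqref{reg} with slope $\beta+\epsilon$ and components $(Y',Z'-D)$, with $X_0$ taken from $H_0$. The last identity shows that its data have the required law.

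\medskip\noindent{\bf Step 4.} We show that $\fM_{n,u}\to\fM$. Let $c$ be one of $\mu,\overline\mu,a,\bs$, let $p\in\{r,q\}$ be its exponent, and let $c'$ be the new coefficient. The variables
\[
d_i=\int_{t_{i-1}}^{t_i'}|c_t-\pi_ic|^p\,dt
\]
are functions of $(H_{i-1},F_i)$, and $\sum_id_i\to0$ in $\P$-probability. By \eqref{comp} and contiguity, $\sum_i\E[1\wedge d_i\mid H_{i-1}]\to0$ in $\Q_n$-probability. Let $d_i^*$ be the same function of $(H_{i-1},F_i^*)$. The last sum is the compensator of $\sum_i1\wedge d_i^*$, so $\sum_id_i^*\to0$ by \eqref{comp}. This controls $c'-c$ during the first phases.

The other phases have total length $\delta_nT$. Over them, the integrals of $|c|^p$ and $|c'|^p$ tend to $0$ in probability, by absolute continuity of the integral and contiguity. Hence $\|c'-c\|_p\to0$ in probability.

Apply the same argument to the indicators of the events $\{\essinf_{[t_{i-1},t_i']}\bs<m_n\}$, for an arbitrary sequence $m_n\to0$. Together with the bounds in phases (2) and (3), it shows that $\|1/\bs'\|_\infty$ is tight.

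In view of \eqref{Qn} and $r\leq4/3$, it remains to prove that $\|\dot D\|_{4/3}\to0$ in probability. The first term of $\dot D$ contributes to $\|\dot D\|_{4/3}^{4/3}$ at most a constant times
\[
\delta^{-1/3}\Delta_n\sum_i|y_i|^{4/3}\ind_{\{|y_i|>1/\delta\}}\leq\delta^{1/3}\Delta_n\sum_iy_i^2\to0,
\]
since $\Delta_n\sum_iy_i^2$ is tight by \eqref{E1} and contiguity. By Hardy's inequality, the drift part of $U$ has $L^{4/3}$ norm at most $\frac43\|\mu'\|_{4/3}$, and it is multiplied by $\epsilon\to0$.

Let $U^c$ be the martingale part of $U$. Put $\lambda_t=(t_i-t)/\Delta_n$ on $[t_i'',t_i)$, and choose $\theta\in(2/q,1/2)$. This is where $q>4$ is used. By H\"older's inequality,
\[
\int_E|\Delta_n^{1/2}U_t^c|^{4/3}dt\leq\Big(\int_E\lambda_t^\theta\Delta_n(U_t^c)^2dt\Big)^{2/3}\Big(\int_E\lambda_t^{-2\theta}dt\Big)^{1/3}.
\]
The last integral is $O(\delta^{1-2\theta})$. By It\^o's isometry and Fubini's theorem, the first integral on the right has the same expectation as $(1+\theta)^{-1}\int_E(a_t')^2\lambda_t^{\theta-1}dt$. This remains true if $a'$ is stopped when the latter integral reaches a given level. Since $\theta>2/q$, the latter integral is at most a constant times $\|a'\|_q^2$. So the first integral on the right is finite and tight. This proves that $\fM_{n,u}\to\fM$.

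\medskip\noindent{\bf Step 5.} We prove (1) and (2). Let $\widehat L$ be the exponential of the two leading terms in \eqref{lamn}. It is a function of the data. By \eqref{LAMN0} and Proposition~\ref{prop}, $L-\widehat L\to0$ in probability. By uniform integrability, $\limsup_n\E|L-\widehat L\wedge K|\to0$ as $K\to\infty$. Hence $\E[L\mid\text{data}]-L\to0$ in $L^1$.

The law $P_u^n$ differs from $\E[L\mid\text{data}]\cdot P^n$ by at most $\Q_n(\Omega_{\delta_n}^c)\to0$ in total variation. This gives \eqref{lamn}.

By Theorem~\ref{thm:upper}, \eqref{lamn} is the LAMN property with information $V^{-1}$. The first assertion of (2) is then the convolution theorem for LAMN families, due to Jeganathan~\cite{Jeg}. The second follows from Le Cam's third lemma.

\medskip\noindent{\bf Step 6.} We prove (3). Let $\ell(v,x)=K\wedge(x/v)^2$, let $\Lambda=\cN(0,\tau)$, and for $C>0$ put
\[
\psi_C(x,v)=\inf_{t\in\R}\int\big(C\wedge e^{(ux-u^2/2)/v}\big)\,\ell(v,t-u)\,\Lambda(du).
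\]
This function is bounded and continuous on $\R\times(0,\infty)$. Along $\fM_{n,u}$, Proposition~\ref{prop} allows us to replace $V_n$ by $\widehat V_n$ in the loss. Fatou's lemma, \eqref{lamn} and Theorem~\ref{thm:upper} then give
\begin{align*}
\mathcal R(\widehat\vartheta)&\geq\limsup_n\int\E_{P^n_u}\big[\ell\big(\widehat V_n,\Delta_n^{-1/2}(\widehat\vartheta_n-\vartheta)-u\big)\big]\Lambda(du)\\
&\geq\lim_n\E\,\psi_C\big(\Delta_n^{-1/2}(\widetilde\vartheta_n-\vartheta),\widehat V_n\big)=\E\,\psi_C(V^{1/2}\mathsf N,V).
\end{align*}
Here we set $P_u^n=P^n$ if $\vartheta+u\Delta_n^{1/2}\leq0$. As $C\to\infty$, the right side increases to the Bayes risk for estimating $u$ from an observation with law $\cN(u,V)$, with $V$ known. By Anderson's lemma this risk is $\E\,\ell(V,(V^{-1}+\tau^{-1})^{-1/2}\mathsf N)$. Letting $\tau,K\to\infty$ gives $\mathcal R(\widehat\vartheta)\geq\E[V^{-1}]$.

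Conversely, let $\fM_n\to\fM$. The predictable bracket $\Delta_n\sum_i\gamma_i^2$ of $S_n$ converges in law to $I$. Stopping the sum $S_n$ just before its bracket exceeds $C$ gives
\[
\limsup_n\E_{\fM_n}\big[K\wedge\beta'(\vartheta)^2S_n^2\big]\leq\beta'(\vartheta)^2\E[I\wedge C]+K\P(I\geq C).
\]
Let $C\to\infty$. By Proposition~\ref{prop} and \eqref{info}, $\mathcal R(\widetilde\vartheta)\leq\E[V^{-1}]$. Theorem~\ref{thm:lamn} is proved.

\subsection{Proof of Theorem~\ref{thm:sharp}}

\subsubsection*{Proof of Theorem~\ref{thm:sharp} (1)}
We may assume that $r=r_q$. Use the estimator of Section~\ref{sec:upper} with $w_i=1$ and $\varpi_n=\Delta_n^{(q/2-r)/(q-r)}$. Since $r\leq q/(q-1)$, Young's inequality bounds the right side of \eqref{elem} by a constant times $\varpi_n^{2-q}|x|^q+\varpi_n^{2-r}|e|^r$. Take $x=\Di X^c$ and $e=\Di A$. By \eqref{E1},
\[
\sum_i|\phi(\hD_iX)-\phi(\Di X^c)|=O_\P\big(\varpi_n^{2-q}\Delta_n^{q/2-1}+\varpi_n^{2-r}\Delta_n^{r-1}\big)=O_\P\big(\Delta_n^{r(q-2)/(2(q-r))}\big).
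\]
Let $p=\min(q/2,2)$. After stopping, the Burkholder--Davis--Gundy inequality gives
\[
\E\Big|\sum_i\Di M\,\Di\bM\Big|^p\lesssim\sum_i\E|\Di M\,\Di\bM|^p\lesssim\Delta_n^{p-1}.
\]
Since $\sum_i(\Di M)^2\to\|a\|_2^2>0$ in probability, the claim follows.

\subsubsection*{Proof of Theorem~\ref{thm:sharp} (2)}
Let $A_\rho=\left(\begin{smallmatrix}1&0\\ \rho&1\end{smallmatrix}\right)$, so that $A_\beta A_\rho=A_{\beta+\rho}$. Let $W$ denote a planar Brownian motion and $\varphi_\Sigma$ the density of $\cN(0,\Sigma)$. A pair of processes $(m,v)$ with values in $\R^2\times[1,\infty)$ is \emph{simple} if it is bounded, constant on each cell of a regular grid, and known at the start of each cell. The following lemma is proved in the Appendix.

\begin{lem}\label{lem}
Let $q>2$ and $r>1$. Suppose that
\[
\text{(a)}\quad s>1-2/q\qquad\text{or}\qquad\text{(b)}\quad r<2\ \text{ and }\ s>\frac{r(q-2)}{2(q-r)} .
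\]
Put $\rho=n^{-s}$. For large $n$ there are simple pairs $(m^e,v^e)$ on $[0,1]$, $e\in\{0,1\}$, and a probability density $p\geq\varphi_\Id/2$, all depending on $n$, such that $\xi^e=\int m^edt+A_{e\rho}\int\sqrt{v^e}\,dW$ satisfies
\[
n\,\|\mathrm{Law}(\xi_1^e)-p\|_{TV}+\E\int_0^1\big(|\sqrt n\,m_t^e|^r+(v_t^e-1)^{q/2}\big)dt\to0 .
\]
In case (a) one can take $m^e=0$.
\end{lem}

Since $s>s(q,r)$ and $s(q,r)<1/2$, one of (a), (b) holds, after increasing $r$ slightly if $r=1$. These conditions are open in $s$. It is therefore enough to obtain an error of at least a constant times $n^{-s}$.

\medskip\noindent{\bf Step 1.} Call a model \emph{simple} if
\[
(Y,X^2)^\top=\int m\,dt+A_\beta\int\sqrt v\,dW
\]
for a simple pair $(m,v)$ on $[0,T]$. Then $a=\bs=\sqrt v$ and $I=T$. Its \emph{cost} is $\E\int_0^T(|m_t|^r+v_t^{q/2})\,dt$.

Fix a simple model whose grid has $N$ cells. We sample the values of $(m,v)$ successively from their conditional laws. Without changing the law of the model, we may thus write the value on each cell as a bounded Borel function of an independent sequence of uniform variables and of the increments of $W$ across the earlier cells.

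Let $n$ be a multiple of $N$. Let $\Xi^e$ be the concatenation of $n$ independent copies of $t\mapsto\Delta_n^{1/2}\xi^e_{t/\Delta_n}$. Define $(\widehat m,\widehat v)$ by the same Borel functions, with $\Xi^e$ in place of $W$. The two \emph{successors} of the model are
\[
\int\widehat m\,dt+A_\beta\int\sqrt{\widehat v}\,d\Xi^e,\qquad e=0,1 .
\]
They are simple models with slopes $\beta$ and $\beta+\rho$, on grids that refine the grid with $n$ cells. As $n\to\infty$:
\begin{itemize}
\item[(i)] the total variation distance between their laws on the grid with $n$ cells tends to $0$;
\item[(ii)] their laws on the grid with $N$ cells converge in total variation to that of the original model;
\item[(iii)] their costs converge to that of the original model.
\end{itemize}

For (i), the observations are the same function of the uniform variables and of the $n$ increments of $\Xi^e$. So (i) follows from Lemma~\ref{lem}.

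For (ii), consider the increment of $\Xi^e$ across one of the $N$ cells. By the moment bounds of Lemma~\ref{lem}, it converges in law to $\cN(0,(T/N)\Id)$. Up to $o(1)$ in total variation, it is $\Delta_n^{1/2}$ times a sum of $n/N$ independent variables with density $p$. Since $p\geq\varphi_\Id/2$, each of these can be drawn from $\varphi_\Id$ with probability $1/2$. So, up to another $o(1)$, the law of the increment is a convolution with $\cN(0,T\,\Id/(4N))$. Such laws have uniformly bounded and uniformly Lipschitz densities. By the Arzel\`a--Ascoli theorem and Scheff\'e's lemma, their weak convergence implies convergence in total variation. The $N$ increments are independent, so (ii) follows.

This also shows that $(\widehat m,\widehat v)$ converges in total variation to $(m,v)$. These pairs are uniformly bounded, so (iii) follows from the moment bounds of Lemma~\ref{lem}.

\medskip\noindent{\bf Step 2.} Put $\widehat\beta_n=\beta(\widehat\vartheta_n)$ if $\widehat\vartheta_n>0$, and $\widehat\beta_n=0$ otherwise. Start from the model with $\beta=1$, $m=0$ and $v=1$. At stage $j\geq1$, apply Step 1 to the current model, with $n=n_j$ so large that
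\begin{itemize}
\item the distance in (i) is at most $1/10$;
\item the distances in (ii) and the changes of cost in (iii) are at most $2^{-j}/20$;
\item $\rho_j=n_j^{-s}$ satisfies $\rho_j\leq\rho_{j-1}/10$, where $\rho_0=1$.
\end{itemize}
By the two-point argument, one of the two successors has a slope $\beta_j$ such that $|\widehat\beta_{n_j}-\beta_j|\geq\rho_j/2$ with probability at least $9/20$ in that model. We keep this successor, and denote its pair by $(m^{(j)},v^{(j)})$. The slopes converge to some $\beta_\infty\geq1$, and $|\beta_\infty-\beta_j|\leq\rho_j/9$.

\medskip\noindent{\bf Step 3.} The costs are bounded, and $r>1$, $q/2>1$. So the triples
\[
\Big(\int m^{(j)}dt,\ \int v^{(j)}dt,\ \int\sqrt{v^{(j)}}\,dW\Big)
\]
are tight in the space of continuous paths. Take a weak limit along a subsequence. By lower semicontinuity of the cost, its first two components are $\int m\,dt$ and $\int v\,dt$, where $(m,v)$ has finite cost and $v\geq1$. The third components are bounded in $L^q(\P)$. By uniform integrability, their limit is a martingale with bracket $\Id\int v\,dt$ in the filtration of the triple.

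By L\'evy's theorem, this defines a model of $\cM(q,r)$ with slope $\beta_\infty$ and $a=\bs=\sqrt v\geq1$. In particular $I=T$. In case (a) it has no drift.

Total variation is lower semicontinuous under weak convergence, and the grids are nested. So the law of the limit model on the grid with $n_j$ cells is within $1/20$ of that of the $j$th model. In the limit model we therefore have
\[
\P\big(|\widehat\beta_{n_j}-\beta_\infty|\geq n_j^{-s}/3\big)\geq\tfrac25\qquad\text{for all }j .
\]
Since $\beta(\cdot)$ is locally Lipschitz, Theorem~\ref{thm:sharp} follows.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem}}

We use the superposition principle of Trevisan~\cite[Theorem 2.5]{Tre}. Let $(p_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures that solves a Fokker--Planck equation in the weak sense. Suppose that the drift and the diffusion matrix are Borel and integrable with respect to $p_t(dx)\,dt$. Then the associated martingale problem has a solution with marginals $p_t$.

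\medskip\noindent{\bf Step 1.} We construct a common terminal density. Let
\[
\Sigma_e=A_{e\rho}A_{e\rho}^\top,\qquad\cL_e=\tfrac12\mathrm{tr}(\Sigma_e\nabla^2),\qquad\Theta=\int_0^1\varphi_{(1-u)\Sigma_0+u\Sigma_1}\,du .
\]
The heat equation gives $\varphi_{\Sigma_1}-\varphi_{\Sigma_0}=(\cL_1-\cL_0)\Theta$.

Let $\Phi$ be a smooth function with $\nabla\Phi(x)=x(1-e^{-|x|^2/2})/(\pi|x|^2)$, so that $\cL_0\Phi=\varphi_\Id$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $\Psi=\langle x\rangle^{2\kappa}$, where $\kappa\in(0,1/2)$ will be chosen in Step 3. For a constant $K$, put
\[
G_e=\cL_{1-e}(\Phi+K\rho\Psi)-\Theta .
\]
The operators $\cL_0$ and $\cL_1$ commute. Hence
\begin{equation}\label{match}
\varphi_{\Sigma_0}+\cL_0G_0=\varphi_{\Sigma_1}+\cL_1G_1=:p .
\end{equation}

We have
\[
G_e-K\rho\cL_0\Psi=(\cL_{1-e}-\cL_0)(\Phi+K\rho\Psi)+\varphi_\Id-\Theta .
\]
Since $\Sigma_1-\Id=O(\rho)$, the derivatives of order $j\leq3$ of this function are $O(\rho\langle x\rangle^{-2-j}+K\rho^2\langle x\rangle^{2\kappa-2-j})$. On the other hand,
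\[
\cL_0\Psi=2\kappa(1+\kappa|x|^2)\langle x\rangle^{2\kappa-4},\qquad\cL_0^2\Psi\sim4\kappa^2(1-\kappa)^2|x|^{2\kappa-4}\quad(|x|\to\infty).
\]
Fix $K$ large. For all small $\rho$ we obtain, with constants that do not depend on $\rho$,
\begin{equation}\label{Gest}
G_e\gtrsim\rho\langle x\rangle^{2\kappa-2},\qquad|\nabla^jG_e|\lesssim\rho\langle x\rangle^{2\kappa-2-j}\ \ (0\leq j\leq3),\qquad
\cL_eG_e\gtrsim\rho\langle x\rangle^{2\kappa-4}\ \text{ outside a fixed ball}.
\end{equation}
By the divergence theorem, $\int\cL_eG_e=0$.

\medskip\noindent{\bf Step 2.} We construct two diffusions with terminal density $p$. Let $\phi(t)=(2t-1)_+^k$ for a large integer $k$, and put
\[
p_t=\varphi_{t\Sigma_e}+\phi(t)\cL_eG_e,\qquad\Gamma_t=\phi'(t)G_e-\phi(t)\cL_eG_e,
\]
with $p_0$ the Dirac mass at $0$. For $t\in[1/2,1]$, $\varphi_{t\Sigma_e}$ is bounded below on the ball in \eqref{Gest}. So, for small $\rho$ and $t>0$, $p_t$ is a probability density with
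\[
p_t\geq\tfrac12\varphi_{t\Sigma_e},\qquad p_t\gtrsim\rho\,\phi(t)\langle x\rangle^{2\kappa-4}.
\]
By \eqref{match}, $p_1=p\geq\varphi_\Id/2$. Since $\phi'\geq2k\phi$, for large $k$ we also have
\[
0\leq\Gamma_t\lesssim\rho\,\phi'(t)\langle x\rangle^{2\kappa-2},\qquad|\nabla\Gamma_t|\lesssim\rho\,\phi'(t)\langle x\rangle^{2\kappa-3}.
\]

For $R\geq1$, let $\chi_R$ be a smooth function with values in $[0,1]$, equal to $1$ for $|x|\leq R$ and to $0$ for $|x|\geq2R$, with $|\nabla\chi_R|\lesssim1/R$. Define
\[
v=1+\frac{\chi_R\Gamma_t}{p_t},\qquad m=-\frac{\Sigma_e\nabla((1-\chi_R)\Gamma_t)}{2p_t}.
\]
Then
\[
\partial_tp_t=\cL_e(p_t+\Gamma_t)=\cL_e(vp_t)-\mathrm{div}(mp_t).
\]
Both $vp_t$ and $mp_t$ are integrable, because $\kappa<1/2$. The superposition principle gives a process $\xi^e=\int m\,dt+A_{e\rho}\int\sqrt v\,dW$ with marginals $p_t$, the coefficients being evaluated at $(t,\xi^e_t)$.

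For $1\leq\ell\leq k$, the function $(\phi')^\ell\phi^{1-\ell}$ is bounded on $(1/2,1]$. Integrating against $p_t$ therefore gives
\begin{align}
\E\int_0^1(v-1)^\ell dt&\lesssim\rho\int_{|x|\leq2R}\langle x\rangle^{2\ell+2\kappa-4}dx\lesssim\rho R^{2\ell+2\kappa-2},&&\ell\in\{1,q/2\},\label{vcost}\\
\E\int_0^1|m|^rdt&\lesssim\rho\int_{|x|\geq R}|x|^{r+2\kappa-4}dx\lesssim\rho R^{r+2\kappa-2},&&\text{if }r+2\kappa<2.\label{mcost}
\end{align}

\medskip\noindent{\bf Step 3.} Take $R=n^\lambda$, with $\lambda$ slightly smaller than $s/(q-2)$, and then take $\kappa$ small. The bound \eqref{vcost} with $\ell=q/2$ then tends to $0$.

In case (b), the assumption on $s$ reads $s+(2-r)s/(q-2)>r/2$. So $\lambda$ and $\kappa$ can be chosen such that $n^{r/2}$ times \eqref{mcost} tends to $0$.

In case (a), replace $(m,v)$ by $(0,1)$ after the first time at which $|\xi^e|=R$. The drift then vanishes identically, and \eqref{vcost} remains valid. Up to that time,
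\[
\xi^e=A_{e\rho}W+A_{e\rho}\int(\sqrt v-1)\,dW .
\]
By Doob's inequality and \eqref{vcost} with $\ell=1$, the process is modified with probability $O(e^{-cR^2}+\rho R^{2\kappa-2})$, for some $c>0$. The assumption on $s$ reads $s+2s/(q-2)>1$. So $\lambda$ and $\kappa$ can be chosen such that this probability is $o(1/n)$.

In both cases the moment conditions of the lemma hold, and $\sup_t\|\mathrm{Law}(\xi_t^e)-p_t\|_{TV}=o(1/n)$.

\medskip\noindent{\bf Step 4.} It remains to make the pairs simple. Fix $n$. As $\eta\to0$, we have $p_{1-\eta}*\varphi_{\eta\Sigma_e}\to p$ in $L^1$. Choose a rational $\eta>0$ for which the distance is at most $n^{-2}$, and replace $(m,v)$ by $(0,1)$ on $[1-\eta,1]$.

On $[0,1-\eta]$, approximate $m$ in $L^r(\P\otimes dt)$ and $v$ in $L^{q/2}(\P\otimes dt)$ by simple pairs. Under this approximation $\xi^e_{1-\eta}$ converges in probability. The law of $\xi_1^e$ is the convolution of the law of $\xi^e_{1-\eta}$ with $\varphi_{\eta\Sigma_e}$, so it converges in total variation. A sufficiently close approximation has all the properties stated in Lemma~\ref{lem}.

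\end{document}
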